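# Optimally Outperforming the Average Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining the forecasts of several experts is a basic problem in machine learning and statistics. The ideal combination is the oracle forecast, which pools all of the experts' evidence but is never observed. Neyman and Roughgarden asked what fraction of the oracle's value can be guaranteed when the signals of $K$ experts are projective substitutes. For large $K$, their results leave a gap between $1.866/K$ and $2/K$ when the prior is unknown, and between $2.598/K$ and $4/K$ when it is known. In this paper, we close both gaps by bounding the unobserved oracle error through each expert's agreement with a pool of other experts. The optimal guarantees are $2/K-1/K^2-\Theta(1/K^3)$ and $4/K-\Theta(\log K/K^2)$. Moreover, for every $K$, averaging is exactly optimal among all aggregators without the prior, and a linear extremization of the average is exactly optimal with it. The optimal extremization factor tends to $2$, rather than the previously proposed $\sqrt3$.

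## 1 Introduction

The average of several forecasts is often much better than a typical individual forecast (Clemen 1989). It often improves further when it is *extremized*, that is, moved away from the prior (Baron et al. 2014). How far to move it depends on how much evidence the experts share, which the aggregator rarely knows.

Neyman and Roughgarden (2022) posed this as a worst-case problem. They score an aggregator by the fraction it achieves of the oracle's improvement over the prior, under a diminishing-returns condition called *projective substitutes*. The average expert, chosen uniformly at random, guarantees $1/K$. They showed how to do better and solved the case $K=2$. The optimal aggregators for $K\geq3$, and the leading constants of their guarantees, remained open.

Our approach comes from the evaluation of classifiers. Xu, Walder, and Xu (2021) certify that a model beats the average annotator without observing the oracle. They bound oracle accuracy by observable agreement, and tighten the comparison by using aggregated annotators as the reference. We apply this idea to forecasts, comparing each expert with the pool of experts who precede it in a random order.

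Our results are *i)* an upper bound on the oracle error of the average expert, *ii)* the resulting guarantees for averaging and extremizing, *iii)* a proof that no nonlinear or randomized aggregator has a better guarantee, and *iv)* matching hard instances. Table 1 compares them with the best earlier bounds that we know of.

| Setting | Earlier guarantee | Earlier negative result | Optimal guarantee (this paper) |
|---|---|---|---|
| Prior-free | $\frac{1+\sqrt3/2}{K}-O(K^{-2})$ | $\frac2K-\frac1{K^2}$ | $\frac2K-\frac1{K^2}-\Theta(K^{-3})$ |
| Known prior | $\frac{3\sqrt3}{2K}-O(K^{-2})$ | $\frac{4K}{(K+1)^2}$ | $\frac4K-\Theta\big(\frac{\log K}{K^2}\big)$ |

*Table 1: Approximation ratios under projective substitutes. The earlier bounds are from Neyman and Roughgarden (2022).*

## 2 Related Work

Worst-case forecast aggregation was studied by Arieli, Babichenko, and Smorodinsky (2018), and algorithmically by Guo et al. (2024). These works measure additive regret over other families of signals. Satopää, Pemantle, and Ungar (2016) derive extremization in a Gaussian model of overlapping evidence. Chen and Waggoner (2016) develop informational substitutes, and Frongillo, Neyman, and Waggoner (2023) show that agreement implies accuracy for two parties under another substitutes condition.

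The closest work is Neyman and Roughgarden (2022), from which we take the model and the linear aggregators. Their proof also relates error to disagreement, but compares each expert with only one other expert. We show that this step causes the loss in their leading constants. The pooled reference of Xu, Walder, and Xu (2021) removes the loss. Their theorems concern discrete labels under different assumptions, so we prove the inequalities that we need.

Two further ingredients are borrowed. Our optimality proof builds on the classical principle that the Gaussian is least favorable among distributions with given second moments. One of our hard instances uses secret sharing (Shamir 1979), as Neyman and Roughgarden do for a weaker substitutes condition.

## 3 Aggregation Theory

In this section, we bound oracle error by disagreement, derive guarantees for linear aggregators, and prove that linear aggregators are optimal.

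### 3.1 Problem Statement

An *information structure* consists of a real, square-integrable variable $Y$ and signals $\sigma_1,\dots,\sigma_K$ held by $K\geq2$ experts. For $A\subseteq[K]$, let $P_A$ denote conditional expectation given $(\sigma_i)_{i\in A}$, and let $Y_A=P_AY$. Expert $i$ reports $Y_i=Y_{\{i\}}$. The *prior* is $\mu=\mathbb EY$ and the *oracle* is $Y_\star=Y_{[K]}$. We assume $V\triangleq\operatorname{Var}(Y_\star)>0$. We write $\langle X,X'\rangle=\mathbb E[XX']$, $\|X\|^2=\mathbb EX^2$ and $H_k=\sum_{j=1}^k1/j$.

**Definition 1.** Let $F(A,B)\triangleq\|Y_B-P_AY_B\|^2$, the error of group $A$ in predicting the forecast of group $B$. A structure satisfies **projective substitutes** if, for all $A,B\subseteq[K]$ and $i\in[K]$,
$$F(A,B)\geq F(A\cup\{i\},B\cup\{i\}).\tag{1}$$
We denote the class of these structures by $\mathcal P_K$.

An *aggregator* $f$ is a measurable, possibly randomized, function of $(Y_1,\dots,Y_K)$. In the known-prior setting it may also use $\mu$. Its *ratio* on a structure is $1-\|Y_\star-f\|^2/V$. Let $R_K^{\rm free}$ and $R_K^{\rm prior}$ be the supremum over aggregators of the infimum ratio over $\mathcal P_K$, in the prior-free and known-prior settings respectively.

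With $\overline Y=\frac1K\sum_iY_i$, *linear extremization* by a factor $d$ is $f_d=\mu+d(\overline Y-\mu)$. The case $d=1$ is averaging, which does not need the prior. Shifting $Y$ does not change the ratio of $f_d$, so we take $\mu=0$ unless stated otherwise. Define
$$a\triangleq\frac1K\sum_i\|Y_i\|^2,\qquad q\triangleq\|\overline Y\|^2,\qquad D\triangleq\frac1{2K(K-1)}\sum_{i\neq j}\|Y_i-Y_j\|^2 .$$
We call $D$ the *disagreement* and $\rho\triangleq1-D/a$ the *agreement*. The mean of $\langle Y_i,Y_j\rangle$ over $i\neq j$ is $\rho a$, so
$$q=a-\frac{K-1}KD=\frac{1+(K-1)\rho}K\,a.\tag{2}$$
Since $\langle Y_\star,Y_i\rangle=\|Y_i\|^2$, the oracle error of the average expert is $\frac1K\sum_i\|Y_\star-Y_i\|^2=V-a$. For the same reason,
$$\operatorname{ratio}(f_d)=\frac{2da-d^2q}V.\tag{3}$$

In the *independent sum* of two structures, the two are drawn independently, their variables $Y$ are added, and each expert receives its signal from both.

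**Lemma 1 (Basic Properties).**

*i) It suffices to check (1) for $i\in A\setminus B$.*

*ii) $\mathcal P_K$ is closed under shifts, nonzero scalings, relabelings of the experts and independent sums. The statistics $V,a,q$ add under independent sums.*

*iii) For every structure in $\mathcal P_K$ and all $A,B\subseteq[K]$,*
$$\|Y_{A\cup B}\|^2-\|Y_A\|^2\leq F(A,B)=\|Y_B\|^2-\|P_AY_B\|^2.\tag{4}$$

*iv) Every structure in $\mathcal P_K$ has $V/K\leq a\leq V$, $a^2/V\leq q\leq a$ and $0\leq\rho\leq1$.*

The proofs of all lemmas are in Appendix A.

### 3.2 An Upper Bound for the Average Expert Error

Order the experts by an independent, uniformly random permutation $\pi$, and let
$$A_k=\{\pi(1),\dots,\pi(k)\},\qquad X_k=Y_{\pi(k)},\qquad S_k=\sum_{j\leq k}X_j,\qquad M_k=Y_{A_k}.$$
We apply projections and (4) for each fixed $\pi$, and then include the average over $\pi$ in all inner products and squared norms. Thus
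$$\|X_k\|^2=a,\quad\langle X_{k+1},S_k\rangle=k\rho a,\quad\|S_k\|^2=k(1+(k-1)\rho)a,\quad\langle S_k,M_k\rangle=ka.\tag{5}$$
Let $\delta_k=\|M_{k+1}\|^2-\|M_k\|^2$ be the value added by the next expert. Telescoping gives
$$V=a+\sum_{k=1}^{K-1}\delta_k.\tag{6}$$

**Theorem 2 (Average Error Upper Bound).** *For every structure in $\mathcal P_K$, the oracle error of the average expert satisfies*
$$V-a\leq(K-1+H_{K-1})\,D.\tag{7}$$
*More precisely,*
$$\frac Va\leq\Phi_K(\rho)\triangleq K-\rho^2\sum_{k=1}^{K-1}\frac k{1+(k-1)\rho}.\tag{8}$$

**Proof.** Apply (4) with $A=A_k$ and $B=\{\pi(k+1)\}$. For any constant $c$, the pooled reference $cS_k$ is a function of the signals of $A_k$. It therefore predicts $X_{k+1}$ no better than the conditional expectation does. By (5),
$$
\begin{aligned}
\delta_k&\leq\|X_{k+1}-P_{A_k}X_{k+1}\|^2\\
&\leq\|X_{k+1}-cS_k\|^2\\
&=a\big(1-2ck\rho+c^2k(1+(k-1)\rho)\big).
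\end{aligned}
$$
The choices $c=1/k$ and $c=\rho/(1+(k-1)\rho)$ give, respectively,
$$\delta_k\leq\Big(1+\frac1k\Big)D\qquad\text{and}\qquad\delta_k\leq a\Big(1-\frac{k\rho^2}{1+(k-1)\rho}\Big).$$
Substituting into (6) proves (7) and (8). ∎

The factor $1+1/k$ accounts for noise in the reference. It equals $2$ for a single reference expert and tends to $1$ as the pool grows.

### 3.3 Lower Bounds for Aggregator Performance

We begin with the known-prior setting.

**Theorem 3 (Extremization Lower Bound).** *Let $N=K+\frac K{K-1}H_{K-1}$ and $d=2N/(N+1)$. On every structure in $\mathcal P_K$,*
$$\operatorname{ratio}(f_d)\geq\frac{4N}{(N+1)^2}.$$

**Proof.** By (2), inequality (7) reads $V\leq a+N(a-q)$. Hence
$$2da-d^2q=\frac{4N}{(N+1)^2}\big((N+1)a-Nq\big)\geq\frac{4N}{(N+1)^2}V,$$
and (3) gives the claim. ∎

For averaging, we use the comparison in both directions: the pool predicts the next expert, and that expert predicts the pool.

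**Theorem 4 (Averaging Lower Bound).** *On every structure in $\mathcal P_K$,*
$$\operatorname{ratio}(f_1)\geq\frac2K-\frac1{K^2}-\frac{76}{K^3}.$$

**Proof.** Scale so that $a=1$, and let $\ell_k=1-\delta_k$. Applying (4) to $A_k$ and $\{\pi(k+1)\}$ in both orders gives
$$\|P_{A_k}X_{k+1}\|^2\leq\ell_k,\qquad\|P_{\{\pi(k+1)\}}M_k\|^2\leq\ell_k.\tag{9}$$
In particular, every $\ell_k$ is nonnegative, so $\|M_k\|^2\leq k$. By (5),
$$\|S_k-M_k\|^2=k+k(k-1)\rho-2k+\|M_k\|^2\leq k^2\rho.\tag{10}$$
Combining (9) and (10) with the Cauchy–Schwarz inequality,
$$
\begin{aligned}
k\rho&=\langle X_{k+1},M_k\rangle+\langle X_{k+1},S_k-M_k\rangle\\
&=\langle X_{k+1},P_{\{\pi(k+1)\}}M_k\rangle+\langle P_{A_k}X_{k+1},S_k-M_k\rangle\\
&\leq\sqrt{\ell_k}+k\sqrt{\ell_k\rho}.
\end{aligned}
$$
Divide by $k$, and use $\sqrt{\ell_k}/k\leq\ell_k/4+1/k^2$ and $\sqrt{\ell_k\rho}\leq(\ell_k+\rho)/2$. This gives
$$\ell_k\geq\frac{2\rho}3-\frac4{3k^2}.$$

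For $K\geq4$, put $k_0=\lfloor K/4\rfloor\geq K/7$ and sum over $k_0\leq k\leq K-1$. There are at least $3K/4$ terms, and $\sum_{k\geq k_0}k^{-2}\leq2/k_0\leq14/K$. Therefore
$$L\triangleq\sum_{k=1}^{K-1}\ell_k\geq\frac{K\rho}2-\frac{19}K.\tag{11}$$
For $K\leq3$, (11) holds because its right side is negative.

Let $r=(2K-1)/K^2$ and $G=2-q\geq1$. The ratio of averaging is $G/V$, where $V=K-L$ by (6). By (2) and (11),
$$G-rV=rL-\frac{K-1}K\rho\geq\frac\rho{2K}-\frac{19r}K\geq-\frac{19r}K.$$
If $G/V\geq r$, we are done. Otherwise $1/V<r$, so $G/V-r\geq-19r^2/K\geq-76/K^3$. ∎

### 3.4 Certifying Optimal Aggregators

A general aggregator can react to outliers, ties or the spread of the forecasts. We now show that this cannot improve its guarantee.

We use the *independent structure* $J$, in which the experts observe independent standard Gaussians $g_i$ and $Y=\sum_ig_i$. It has $F(A,B)=|B\setminus A|$, so it belongs to $\mathcal P_K$. Its statistics are $(V,a,q)=(K,1,1/K)$.

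**Theorem 5 (Optimality of Linear Aggregators).** *For every $K\geq2$,*
$$R_K^{\rm free}=\inf_{\mathcal P_K}\frac{2a-q}V,\qquad R_K^{\rm prior}=\inf_{\mathcal P_K}\frac{a^2}{qV}.\tag{12}$$
*Averaging guarantees $R_K^{\rm free}$. There is a factor $d_K$, depending only on $K$, such that $f_{d_K}$ guarantees $R_K^{\rm prior}$.*

**Proof.** Suppose that $f$ has ratio at least $r$ on all of $\mathcal P_K$. Fix a centered structure in $\mathcal P_K$ with statistics $(V,a,q)$.

*Step 1: symmetrization.* Take the independent sum of its $K!$ relabelings, each scaled by $(K!)^{-1/2}$. Let $I_m$ be the independent sum of $m$ copies of the result, each scaled by $m^{-1/2}$. By Lemma 1, $I_m$ belongs to $\mathcal P_K$ and has statistics $(V,a,q)$. The joint covariance of its oracle $Y_\star^{(m)}$ and forecast vector $\mathbf Y^{(m)}$ does not depend on $m$, and is invariant under permutations of the experts.

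*Step 2: smoothing.* Fix $\eta,T>0$. Form the independent sum of $I_m$ and $\eta J$, and shift it by a constant $\mu$. For every $\mu$, this structure is in $\mathcal P_K$, so $f$ has squared error at most $(1-r)(V+K\eta^2)$ on it.

We average this bound over $\mu\sim\mathcal N(0,\tau^2)$. In the known-prior setting we take $\tau=0$, so that in both settings $f$ depends only on the forecasts. Truncating the loss at $T$ gives
$$\mathbb E\,h\big(Y_\star^{(m)}+\mu,\ \mathbf Y^{(m)}+\mu\mathbf 1\big)\leq(1-r)(V+K\eta^2),\tag{13}$$
where
$$h(y,x)=\int\mathbb E\min\Big\{\Big(y+\sum_i(w_i-x_i)-f(w)\Big)^2,\ T\Big\}\,\varphi_\eta(w-x)\,dw.$$
Here $\varphi_\eta$ is the density of $\eta(g_1,\dots,g_K)$, and the inner expectation is over the randomness of $f$. The function $h$ is bounded, and it is continuous by dominated convergence.

*Step 3: the Gaussian limit.* By the central limit theorem, the argument of $h$ in (13) converges in distribution to a Gaussian vector $(O,W)$. Thus the bound in (13) also holds for $\mathbb Eh(O,W)$.

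By permutation invariance, the differences $W_i-\overline W$ are uncorrelated with $(O,\overline W)$, and hence jointly independent of it. Given $W$, the variable $O$ is therefore Gaussian with variance
$$s^2=V+\tau^2-\frac{(a+\tau^2)^2}{q+\tau^2}=V-(2a-q)-\frac{(a-q)^2}{q+\tau^2}.$$

The quantity $\mathbb Eh(O,W)$ is the truncated loss of estimating $O$ by $f(W+\eta g)-\eta\sum_ig_i$, with $g$ independent of $(O,W)$. Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean. It follows that $\mathbb Eh(O,W)\geq\mathbb E\min\{s^2Z^2,T\}$ for a standard Gaussian $Z$. Letting $T\to\infty$ and $\eta\to0$ yields
$$s^2\leq(1-r)V.$$
With $\tau=0$, this says $r\leq a^2/(qV)$. In the prior-free setting we may let $\tau\to\infty$, which gives $r\leq(2a-q)/V$. This proves both upper bounds in (12). By (3), averaging attains the first.

*Step 4: one factor for all structures.* Let $\mathcal C$ be the closure of the set of pairs $(a,q)$ arising from structures in $\mathcal P_K$ with $V=1$. Independent sums with scalings $\sqrt\lambda$ and $\sqrt{1-\lambda}$ show that $\mathcal C$ is convex. By Lemma 1(iv), it is compact and $q\geq K^{-2}$ on it.

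Let $(a_*,q_*)$ minimize $a^2/q$ over $\mathcal C$, and set $d_K=a_*/q_*$. The gradient of $a^2/q$ at this point is $(2d_K,-d_K^2)$. First-order optimality gives, for all $(a,q)\in\mathcal C$,
$$2d_Ka-d_K^2q\geq2d_Ka_*-d_K^2q_*=a_*^2/q_*.$$
By (3) and scale invariance, $f_{d_K}$ attains the second bound. ∎

## 4 Hard Instances and Discussion

By Theorem 5, the statistics of a single structure limit the guarantee of every aggregator. We use two structures to show that the bounds of Section 3.3 are sharp.

### 4.1 Instance Setup

**Pairwise synergy.** The experts have slightly correlated observations, and each pair can jointly compute an additional term of $Y$. Let
$$t=\frac1{32K},\qquad\rho=\frac t{K-1},\qquad\omega=\frac{2\rho(1-\rho)}{(1+t)^3}.$$
Take mutually independent standard Gaussians $z,e_i$ and uniform signs $\xi_i$. Expert $i$ observes $\xi_i$ and $O_i=\sqrt\rho\,z+\sqrt{1-\rho}\,e_i$. Set
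$$Y=\frac1{1+t}\sum_iO_i+\sqrt\omega\sum_{i<j}\xi_i\xi_j .$$

**Lemma 6 (Pairwise Synergy).** *This structure belongs to $\mathcal P_K$. It has $a=1$, $q=(1+t)/K$ and $V\geq K(1-4t^2)$.*

**Locked evidence.** Each expert has one open observation, and a detailed record that can be read only with a second expert's help. Take the following mutually independent centered Gaussians:

- $u$ and $x_1,\dots,x_K$, each of variance $9/10$;
- $z$, $e_1,\dots,e_K$ and $g_1,\dots,g_K$, each of variance $1/10$;
- $w_S$ for each nonempty $S\subseteq[K]$, of variance $\frac1{10}\int_0^1s^{|S|-1}(1-s)^{K-|S|}\,ds$.

The target, open observations and records are
$$Y=\frac{11}9u+\sum_i(x_i+g_i)+\sum_Sw_S,$$
$$O_i=u+z+e_i+x_i,\qquad W_i=\big(u,\ z+e_i,\ x_i,\ g_i,\ (w_S)_{S\ni i}\big).$$
Encode each $W_i$ measurably and injectively as an infinite bit string. For each ordered pair $i\neq j$, draw an independent uniform bit string $Q_{ij}$. With $\oplus$ denoting bitwise addition modulo two, expert $i$ receives
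$$\sigma_i=\big(O_i,\ (W_i\oplus Q_{ij})_{j\neq i},\ (Q_{ji})_{j\neq i}\big).$$

**Lemma 7 (Locked Evidence).** *This structure belongs to $\mathcal P_K$. It has $a=2$, $D=1$, $q=1+1/K$ and $V=K+H_K/10+121/90$.*

### 4.2 Results and Discussion

We arrange the consequences as four research questions (RQ).

**RQ1: By how much can an aggregator outperform the average expert?** The average expert has ratio $a/V\geq1/K$, with equality on $J$. Asymptotically, the best guarantee is twice this value without the prior and four times this value with it.

**Theorem 8 (Optimal Guarantees).** *For every $K\geq2$, with $N$ as in Theorem 3,*
$$\frac2K-\frac1{K^2}-\frac{76}{K^3}\ \leq\ R_K^{\rm free}\ \leq\ \frac2K-\frac1{K^2}-\frac1{64K^3},$$
$$\frac{4N}{(N+1)^2}\ \leq\ R_K^{\rm prior}\ \leq\ \frac{4K}{(K+1)(K+1+H_K/10)}.$$
*In particular, $R_K^{\rm prior}=4/K-\Theta(\log K/K^2)$.*

**Proof.** The lower bounds are Theorems 4 and 3. By (12), Lemma 6 and $(1-4t^2)^{-1}\leq1+8t^2$,
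$$R_K^{\rm free}\leq\frac{2-(1+t)/K}{K(1-4t^2)}\leq\frac1K\Big(2-\frac1K-\frac tK+16t^2\Big)=\frac2K-\frac1{K^2}-\frac1{64K^3}.$$
The second upper bound follows from (12) and Lemma 7, since $121/90>1$. Finally, $N=K+\ln K+O(1)$. Thus the two bounds on $R_K^{\rm prior}$ have the form $4/K-c\ln K/K^2+O(K^{-2})$, with $c=4$ and $c=2/5$. ∎

Both upper bounds are strictly below the earlier negative results in Table 1, for every $K\geq2$.

**RQ2: How much should the average be extremized?** On $J$, the ratio of $f_d$ is at most $2d/K$. If every expert observes $Y$, then (1) holds and the ratio is $d(2-d)$. Together with Theorem 8, these examples show that every optimal factor satisfies
$$2-O\Big(\frac{\log K}K\Big)\leq\frac K2R_K^{\rm prior}\leq d_K<2.$$
The factor proposed by Neyman and Roughgarden tends to $\sqrt3$. Its ratio on $J$ is at most $(2\sqrt3+o(1))/K$, so it is suboptimal for large $K$. The explicit factor of Theorem 3 attains a fraction $1-O(\log K/K)$ of the optimal guarantee.

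**RQ3: Does the pooled reference help for small panels?** Let $\theta(\rho)=(1+(K-1)\rho)/K$. By (2), (8) and (12),
$$R_K^{\rm free}\geq\min_{0\leq\rho\leq1}\frac{2-\theta(\rho)}{\Phi_K(\rho)},\qquad R_K^{\rm prior}\geq\min_{0\leq\rho\leq1}\frac1{\theta(\rho)\Phi_K(\rho)}.\tag{14}$$
Using only one reference expert at each step replaces $\Phi_K(\rho)$ by $K-(K-1)\rho^2$, and recovers the guarantees of Neyman and Roughgarden. After this replacement, both objectives are at most $1$ and strictly decreasing at $\rho=0$, and both equal $1$ at $\rho=1$. Neither is therefore minimized at an endpoint. For $K\geq3$, $\Phi_K$ is strictly smaller than its replacement on $(0,1)$. Hence (14) strictly improves both earlier guarantees for every $K\geq3$.

**RQ4: Can oracle error be certified before any outcome is known?** Suppose that the forecasts lie in $[0,1]$ and are observed on $n$ independent questions from one structure in $\mathcal P_K$. The empirical disagreement $D_n$ is an average of independent variables in $[0,1/2]$ with mean $D$. By (7) and Hoeffding's inequality, for any $\varepsilon>0$,
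$$V-a\leq(K-1+H_{K-1})(D_n+\varepsilon)$$
with probability at least $1-\exp(-8n\varepsilon^2)$. This certificate needs neither outcomes nor the prior. Lemma 7 shows that the multiplier in (7) cannot be lowered to $K-1+H_K/10$, so its logarithmic term is necessary.

## 5 Conclusions

We settled the leading constants of robust forecast aggregation under projective substitutes. The results show that *i)* averaging and linear extremization are exactly optimal in their respective settings for every panel size, *ii)* their guarantees are asymptotic to $2/K$ and $4/K$, and *iii)* the optimal extremization factor tends to $2$. We have not determined the constants inside the $\Theta$ terms, or closed forms for the optimal guarantees and $d_K$ when $K\geq3$.

## Broader Impact

These results give a worst-case justification for simple rules that combine human or machine forecasts. They assume Bayesian experts with a common prior, squared loss and projective substitutes. A factor near $2$ can do much worse than averaging when experts share almost all of their evidence. When the prior and enough past forecasts are available, (3) suggests estimating the factor $a/q$ instead.

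## Appendix A: Proof Details

**Proof of Lemma 1.**

*i)* Conditioning on more signals cannot increase prediction error, so $F(A,B)\geq F(A\cup\{i\},B)$. If $i\in B$, this is (1). Otherwise, the restricted condition applies to $A\cup\{i\}$, $B$ and $i$, and completes the inequality.

*ii)* Shifts preserve $F$, scalings multiply it by a positive constant, and relabelings permute its arguments. In an independent sum, $Y_B$ and $P_AY_B$ are the sums of their counterparts in the two components. The cross terms vanish, so $F,V,a,q$ all add.

*iii)* Applying (1) to each $i\in A$ in turn gives
$$F(A,B)\geq F(A,A\cup B)=\|Y_{A\cup B}-Y_A\|^2.$$
Now apply the Pythagorean identity to both sides.

*iv)* By (4), $\|Y_A\|^2$ is subadditive in $A$, so $V\leq Ka$. Projections do not increase norms, so $a\leq V$. Cauchy–Schwarz applied to $a=\langle Y_\star,\overline Y\rangle$ gives $a^2\leq qV$. Since $D\geq0$, we have $q\leq a$ and $\rho\leq1$. Finally,
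$$0\leq\Big\|\sum_iY_i-Y_\star\Big\|^2=K(K-1)\rho a-Ka+V\leq K(K-1)\rho a,$$
so $\rho\geq0$. ∎

**Proof of Lemma 6.** Let $c_b=1/(1+(b-1)\rho)$, so that $c_K=1/(1+t)$. For a nonempty group $B$ of size $b$, both $c_K\sum_jO_j$ and $c_b\sum_{j\in B}O_j$ have covariance $1$ with every $O_i$, $i\in B$. Gaussian regression and independence of the signs therefore give
$$Y_B=c_b\sum_{j\in B}O_j+\sqrt\omega\sum_{\substack{j<l\\ j,l\in B}}\xi_j\xi_l.$$
In particular $Y_i=O_i$, which gives the stated $a$ and $q$.

Fix $i\in A\setminus B$ and let $p=|B\setminus A|$. If $p=0$, both sides of (1) vanish. Otherwise, let $v$ be the conditional variance of $\sum_{j\in B\setminus A}O_j$ given $(O_j)_{j\in A}$. The independent noises $e_j$ ensure that $v\geq p(1-\rho)$.

Adding $i$ to $B$ changes the Gaussian part of $F(A,B)$ from $c_b^2v$ to $c_{b+1}^2v$. It also adds the $p$ orthogonal residual terms $\sqrt\omega\,\xi_i\xi_j$, $j\in B\setminus A$. Since $b+1\leq K$, the mean value theorem gives $c_b^2-c_{b+1}^2\geq2\rho c_K^3$. Hence
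$$F(A,B)-F(A,B\cup\{i\})\geq2\rho c_K^3\,p(1-\rho)-p\omega=0,$$
and Lemma 1(i) applies. Finally, since $\rho\leq t$,
$$\frac VK=\frac1{1+t}+\frac{t(1-\rho)}{(1+t)^3}\geq1-t+t(1-t)(1-3t)\geq1-4t^2.\qquad∎$$

**Proof of Lemma 7.** We first determine what each group knows. If a group contains both $i$ and $j$, it holds $W_i\oplus Q_{ij}$ and $Q_{ij}$, which is equivalent to holding $(W_i,Q_{ij})$. If it contains exactly one of them, it holds only one of these strings. That string is uniform conditionally on all Gaussian variables and all other strings $Q_{i'j'}$.

Consequently, a single expert knows $O_i$, and a group $B$ of size at least two knows $(O_i,W_i)_{i\in B}$. In each case, its remaining information is noise independent of the Gaussian variables. This noise can be ignored when predicting any function of those variables.

We have $\operatorname{Var}(O_i)=2$, $\operatorname{Cov}(O_i,O_j)=1$ for $i\neq j$, and $\operatorname{Cov}(Y,O_i)=\frac{11}{10}+\frac9{10}=2$. Thus $Y_i=O_i$, which gives the stated $a$, $D$ and $q$. For $|B|=b\geq2$,
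$$Y_B=\frac{11}9u+\sum_{j\in B}(x_j+g_j)+\sum_{S\cap B\neq\emptyset}w_S.$$
The last sum has variance
$$\frac1{10}\int_0^1\frac{1-(1-s)^b}s\,ds=\frac{H_b}{10}.$$
Writing $\Gamma(b)=b+H_b/10$, we obtain $\|Y_B\|^2=\frac{121}{90}+\Gamma(b)$, which gives $V$. Moreover,
$$F(A,B)=\Gamma(|A\cup B|)-\Gamma(|A|)\qquad\text{whenever }|A|,|B|\geq2.\tag{15}$$

It remains to check (1) for $i\in A\setminus B$. If $B\subseteq A$, both sides vanish. Otherwise there are four cases.

1. Suppose $|A|\geq2$ and $|B|\geq2$. The two sides are equal by (15).

2. Suppose $|A|=k\geq2$ and $B=\{j\}$, with $j\notin A$. The group $A$ knows $u$, and its $k$ observations of the form $z+e_l$ leave $z$ with conditional variance $\frac1{10(k+1)}$. By (15),
$$F(A,B)=1+\frac1{10(k+1)}=\Gamma(k+1)-\Gamma(k)=F(A,B\cup\{i\}).$$

3. Suppose $A=\{i\}$ and $B=\{j\}$. Then $F(A,B)=\operatorname{Var}(O_j\mid O_i)=\frac32$, while
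$$F(A,B\cup\{i\})=\frac{121}{90}+\Gamma(2)-2=\frac{269}{180}<\frac32.$$

4. Suppose $A=\{i\}$ and $|B|=b\geq2$. Since $\operatorname{Cov}(Y_B,O_i)=\frac{11}{10}$, we have $F(A,B)=\|Y_B\|^2-\frac{121}{200}$, while
$$F(A,B\cup\{i\})=\|Y_{B\cup\{i\}}\|^2-2=\|Y_B\|^2-1+\frac1{10(b+1)}<F(A,B).$$

By Lemma 1(i), the structure belongs to $\mathcal P_K$. ∎
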